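# Solving conic optimization problems with three homogeneous models and two regularizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Permenter, Friberg and Andersen solve arbitrary finite-dimensional conic optimization problems by alternately finding a relative interior solution of a homogeneous model and regularizing the cone. On a semidefinite program of order $n$, their algorithm can take $n$ solves. Assuming the same exact oracle, we show that three solves and two regularizations suffice for every closed convex cone. Each solve concerns a model of about twice the usual size, and each regularization passes to the smallest face containing a returned point. The method decides feasibility, boundedness and attainment, and it returns the optimal value and an optimal solution if one exists.

We then prove, in two models of computation, that the second regularization cannot be avoided. For deterministic algorithms that access the cone only through a bounded number of solves, two nested regularizations are necessary. For one non-semialgebraic cone in $\mathbb R^5$, two regularization steps are necessary even for piecewise continuous programs that are tailored to this cone and make any finite number of solves.

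## 1 Introduction

Fix a non-empty, closed, convex cone $\mathcal K$ in a finite-dimensional inner-product space $\mathcal V$, with dual cone $\mathcal K^*$. A linear map $A:\mathcal V\to\mathbb R^m$ and vectors $b\in\mathbb R^m$, $c\in\mathcal V$ determine the primal-dual pair

$$
\begin{array}{llll}
\text{minimize} & \langle c,x\rangle & \qquad\text{maximize} & \langle b,y\rangle\\
\text{subject to} & Ax=b,\ x\in\mathcal K & \qquad\text{subject to} & c-A^*y=s,\ s\in\mathcal K^*.
\end{array}
\tag{1}
$$

Its self-dual homogeneous model, which goes back to Goldman and Tucker [6], is

$$
\begin{gathered}
Ax=b\tau,\qquad A^*y+s=c\tau,\qquad \langle b,y\rangle-\langle c,x\rangle=\kappa,\\
(x,s,y,\tau,\kappa)\in\mathcal K\times\mathcal K^*\times\mathbb R^m\times\mathbb R_+\times\mathbb R_+ .
\end{gathered}
\tag{2}
$$

Permenter, Friberg and Andersen [15, Theorem 1] classified the relative interior solutions of (2). Such a solution gives a complementary solution if $\tau>0$, an improving ray if $\kappa>0$, and one step of the facial reduction procedure of Borwein and Wolkowicz [2] otherwise. Iterating solves every instance of the primal problem [15, Theorem 5 and Algorithm 2]. The number of iterations, however, grows with the singularity degree [19].

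In this paper, we remove this dependence. We augment (2) with homogenized copies of the primal and dual constraints. When $\tau=\kappa=0$, a relative interior solution of the augmented model either settles the problem or completes the facial reduction of one side at once (Theorem 1). The resulting algorithm stops after at most three solves, and it never uses more solves than the algorithm of [15] (Theorem 2). Table 1 gives the details.

| Primal problem | Solves | Regularizations |
|---|---|---|
| Infeasible, or has a complementary solution or an improving ray | 1 | 0 |
| Fails Slater's condition and has a finite, unattained optimal value | 3 | 2 |
| Any other | at most 2 | at most 1 |

*Table 1: Work done by Algorithm 1, for an arbitrary closed convex cone.*

We also show that two regularizations are optimal in general, even if a regularization may take any linear section of a cone. Start from any instance in the second row of Table 1 whose cone is pointed. A black-box algorithm that makes a bounded number of solves and never nests two regularizations then fails on some subcone, which can be taken arbitrarily close to the given cone (Theorem 3). So three solves are optimal among black-box algorithms that start with a solve and regularize at most once between solves. A second lower bound (Theorem 4) covers algorithms designed for one particular cone. Neither bound applies to algorithms designed only for semidefinite programs.

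The upper bound combines two known ideas. Sremac, Woerdeman and Wolkowicz [18] obtain the minimal face of a spectrahedron in one step from a relative interior point; see also [9]. Lourenço, Muramatsu and Tsuchiya [13] show that fully reducing one problem, and then its new dual, preserves the optimal value and restores attainment. The second reduction is related to work of Abrams [1]. The method of [13] makes $O(n)$ calls to a weaker oracle, and we do not improve the count for that oracle.

For general cones, the known bounds on facial reduction steps grow with the length of chains of faces [11, 12]. Exact duals [16, 8] and their self-dual embeddings [4] avoid sequential steps for particular cones, at a polynomial increase in size. The exact dual for general cones [11] uses cones that are not closed. To our knowledge, the constant bound for arbitrary cones and both lower bounds are new. The singularity degree is itself a lower bound only for methods that proceed one exposing vector at a time.

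Section 2 collects background. Section 3 studies the augmented model, and Section 4 gives the algorithm. Section 5 proves the lower bounds.

## 2 Background on facial reduction

### 2.1 Cones and faces

From now on, *cone* means a non-empty, closed, convex cone in a finite-dimensional space. For $x\in\mathcal C$, let $\operatorname{face}(\mathcal C,x)$ be the smallest face of $\mathcal C$ containing $x$. We use the following standard facts [17, Sections 6 and 18].

**Lemma 1.** *Let $\mathcal C$ be a cone.*

1. *Let $w\in\operatorname{relint}\mathcal C$, and let $\varphi$ be a linear function that is nonnegative on $\mathcal C$. Then $\varphi(w)>0$ if and only if $\varphi$ is positive somewhere on $\mathcal C$. In that case, $w/\varphi(w)\in\operatorname{relint}\{z\in\mathcal C:\varphi(z)=1\}$.*
2. *Taking relative interiors of convex sets commutes with products and linear images.*
3. *Let $S\subseteq\mathcal C$ be convex, $x\in\operatorname{relint}S$ and $\mathcal F=\operatorname{face}(\mathcal C,x)$. Then $S\subseteq\mathcal F$, $x\in\operatorname{relint}\mathcal F$ and $\mathcal F=\mathcal C\cap\operatorname{span}\mathcal F$.*

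### 2.2 Primal and dual problems

As in [15], we write $\mathbf P(\mathcal C)$ and $\mathbf D(\mathcal C)$ for the problems in (1), and $\mathbf H(\mathcal C)$ for the solution set of (2), with $\mathcal C$ in place of $\mathcal K$.

Slater's condition for $\mathbf P(\mathcal C)$ asks for a feasible $x\in\operatorname{relint}\mathcal C$. For $\mathbf D(\mathcal C)$, it asks for a feasible slack $s\in\operatorname{relint}\mathcal C^*$. The *minimal face* of a feasible problem is the smallest face of $\mathcal C$ containing all feasible $x$, or of $\mathcal C^*$ containing all feasible $s$. A *complementary solution* is a primal-dual feasible triple with $\langle c,x\rangle=\langle b,y\rangle$. A primal *improving ray* is an $x\in\mathcal C$ with $Ax=0$ and $\langle c,x\rangle<0$. A dual improving ray is given by a $y$ with $-A^*y\in\mathcal C^*$ and $\langle b,y\rangle>0$.

**Proposition 1** (Strong duality; see, e.g., [13]). *If one of $\mathbf P(\mathcal C)$ and $\mathbf D(\mathcal C)$ satisfies Slater's condition and has a finite optimal value, then the other has the same optimal value and attains it.*

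### 2.3 Facial reduction via homogeneous models

We need the following part of the classification in [15].

**Proposition 2** ([15, Theorem 1 and Corollary 1]). *Let $(x,s,y,\tau,\kappa)\in\operatorname{relint}\mathbf H(\mathcal C)$. Then $\tau\kappa=0$, and $\tau>0$ if and only if a complementary solution exists. If $\tau=\kappa=0$, then $s^\perp$ contains the feasible set of $\mathbf P(\mathcal C)$, and $\mathcal C\cap s^\perp\ne\mathcal C$ if and only if $\mathbf P(\mathcal C)$ fails Slater's condition.*

Algorithm 1 of [15] starts from $\mathcal C=\mathcal K$ and stops once $\tau+\kappa>0$. Until then, it replaces $\mathcal C$ with $\mathcal C\cap s^\perp$ if this changes the cone, and with $(\mathcal C^*\cap x^\perp)^*$ otherwise. A variant of the chain examples of Sturm [19] shows that this can take many iterations.

**Example 1.** Let $\mathcal K=\mathbb S^n_+$ be the semidefinite cone, with $n\ge2$. Take $c=0$ and the $n$ equations

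$$x_{11}=0,\qquad x_{ii}-x_{i-1,n}=0\quad(2\le i\le n-1),\qquad x_{n-1,n}=1.$$

The first $n-1$ equations force rows $1,\dots,n-1$ to vanish, so the problem is infeasible. Let $\mathcal C_j$ be the face on which the first $j$ rows vanish, where $0\le j\le n-2$.

If $s=-A^*y\in\mathcal C_j^*$, then the block of $s$ with indices $j+1,\dots,n$ is positive semidefinite and $s_{nn}=0$. Its last column therefore vanishes, which gives $y_{j+2}=\dots=y_n=0$. So $\langle b,y\rangle=0$, and the block is a multiple of $e_{j+1}e_{j+1}^T$. Hence $\tau=\kappa=0$, and the algorithm of [15] moves from $\mathcal C_j$ to $\mathcal C_{j+1}$. It makes $n$ solves in all.

## 3 Solutions to augmented homogeneous models

The model (2) ties primal feasibility, dual feasibility and the duality gap to the single variable $\tau$. We give each feasibility question its own variable.

**Definition 1.** *For a cone $\mathcal C\subseteq\mathcal V$, let $\mathbf G(\mathcal C):=\mathbf H(\mathcal C)\times\mathbf H_p(\mathcal C)\times\mathbf H_d(\mathcal C)$, where*

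$$
\begin{aligned}
\mathbf H_p(\mathcal C)&:=\{(\bar x,\rho)\in\mathcal C\times\mathbb R_+ : A\bar x=b\rho\},\\
\mathbf H_d(\mathcal C)&:=\{(\bar s,\bar y,\sigma)\in\mathcal C^*\times\mathbb R^m\times\mathbb R_+ : A^*\bar y+\bar s=c\sigma\}.
\end{aligned}
$$

### 3.1 The relative interior

A relative interior point of $\mathbf G(\mathcal C)$ contains one of $\mathbf H(\mathcal C)$, so all conclusions of [15, Theorem 1] apply to it. It also has the following properties.

**Theorem 1.** *Let $\mathcal C\subseteq\mathcal V$ be a cone and $(x,s,y,\tau,\kappa;\bar x,\rho;\bar s,\bar y,\sigma)\in\operatorname{relint}\mathbf G(\mathcal C)$. Put $\mathcal F_p:=\operatorname{face}(\mathcal C,\bar x)$ and $\mathcal F_d:=\operatorname{face}(\mathcal C^*,\bar s)$.*

1. *$\mathbf P(\mathcal C)$ is feasible if and only if $\rho>0$, and then $\mathcal F_p$ is its minimal face. Likewise, $\mathbf D(\mathcal C)$ is feasible if and only if $\sigma>0$, and then $\mathcal F_d$ is its minimal face.*
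2. *If $\tau>0$, then $x/\tau$ lies in the relative interior of the optimal set of $\mathbf P(\mathcal C)$.*
3. *If $\rho>0$ and $\kappa>0$, then $x$ is an improving ray and $\mathbf P(\mathcal C)$ is unbounded.*
4. *If $\rho>0$ and $\tau=\kappa=0$, then exactly one of the following holds.*

   (a) *$\mathcal F_p\ne\mathcal C$. In this case, $\mathbf P(\mathcal F_p)$ has the same feasible set as $\mathbf P(\mathcal C)$ and satisfies Slater's condition.*

   (b) *$\mathcal F_p=\mathcal C$ and $\sigma=0$. In this case, $\mathbf P(\mathcal C)$ is unbounded.*

   (c) *$\mathcal F_p=\mathcal C$ and $\sigma>0$. In this case, the optimal value $\theta$ of $\mathbf P(\mathcal C)$ is finite and unattained, and the pair $\mathbf P(\mathcal F_d^*)$, $\mathbf D(\mathcal F_d^*)$ has a complementary solution of value $\theta$.*

*Proof.* By Lemma 1, each of the three components lies in the relative interior of its factor.

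*Statement 1.* The slice $\rho=1$ of $\mathbf H_p(\mathcal C)$ is the primal feasible set. By Lemma 1, $\rho>0$ exactly when this set is non-empty, and then $\bar x/\rho$ lies in its relative interior. So $\mathcal F_p$ contains the feasible set and has the feasible point $\bar x/\rho$ in its relative interior. The same argument, followed by projection onto $\bar s$, shows that $\mathcal F_d$ contains all feasible slacks and that $\bar s/\sigma\in\operatorname{relint}\mathcal F_d$.

*Statement 2.* A complementary solution exists, so the slice $\tau=1$ of $\mathbf H(\mathcal C)$ is the product of the primal and dual optimal sets, with $\kappa=0$. Now apply Lemma 1.

*Statement 3.* Here $\tau=0$, so $Ax=0$ and $s=-A^*y$. Then $\rho\langle b,y\rangle=-\langle s,\bar x\rangle\le0$. Hence $\langle c,x\rangle=\langle b,y\rangle-\kappa<0$.

*Statement 4.* Case (a) was shown in the proof of statement 1. Suppose $\mathcal F_p=\mathcal C$, so that $\mathbf P(\mathcal C)$ satisfies Slater's condition. If $\sigma=0$, the dual is infeasible, and Proposition 1 rules out a finite primal value. This is (b).

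If $\sigma>0$, then $\theta$ is finite by weak duality, and $\mathbf D(\mathcal C)$ attains $\theta$ by Proposition 1. The primal does not attain it, since otherwise $\tau>0$. Because $\mathcal F_d^{**}=\mathcal F_d$, the problem $\mathbf D(\mathcal F_d^*)$ has the same feasible set as $\mathbf D(\mathcal C)$ and satisfies Slater's condition. By Proposition 1, $\mathbf P(\mathcal F_d^*)$ also attains $\theta$. This is (c). $\square$

### 3.2 Finding solutions and faces

A *solve over* a cone $\mathcal Q$ is an oracle call that, given a matrix $M$, returns a point of

$$\operatorname{relint}\{z\in\mathcal Q: Mz=0\}.\tag{3}$$

Any such point may be returned. This is the oracle assumed in [15]. Indeed, $\mathbf H(\mathcal C)$ is a system of this form. Conversely, a relative interior point of $\mathbf H(\mathcal Q)$ with data $(M,0,0)$ has its first component in (3).

Thus a point of $\operatorname{relint}\mathbf G(\mathcal C)$ costs one solve, over two copies each of $\mathcal C$ and $\mathcal C^*$ and some scalar variables.

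For $\mathcal K=\mathbb S^n_+$, the faces in Theorem 1 are read off from ranges of matrices. Every cone obtained from $\mathcal K$ by taking faces and duals is isomorphic to a semidefinite cone times a subspace. After free variables are eliminated, $\mathbf G(\mathcal C)$ is therefore a linear section of four semidefinite blocks of order at most $n$ and four nonnegative scalars. A relative interior point is obtained from the limit of the central path of an extended embedding, by [15, Theorem 4] and [7].

For other cones, the face containing a point may not be evident. An enlarged solve then returns its span explicitly.

**Lemma 2.** *Suppose a system as in (3) has a variable $u$ constrained to a cone $\mathcal C\subseteq\mathbb R^N$. Adjoin a variable $U\in\mathbb S^N_+$ and the constraints $u\pm Ue_j\in\mathcal C$ for $j=1,\dots,N$. At a relative interior solution of the enlarged system, the original variables form a relative interior solution of the original system, and*

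$$\operatorname{range}U=\operatorname{span}\operatorname{face}(\mathcal C,u).$$

*Proof.* Taking $U=0$ shows that the new solution set projects onto the old one. This gives the first claim.

Let $\mathcal F=\operatorname{face}(\mathcal C,u)$. The points $u\pm Ue_j$ have midpoint $u$, so they lie in $\mathcal F$. Hence $\operatorname{range}U\subseteq\operatorname{span}\mathcal F$.

Let $P$ be the orthogonal projector onto $\operatorname{span}\mathcal F$. Since $u\in\operatorname{relint}\mathcal F$, replacing $U$ with $\delta P$ gives another solution for small $\delta>0$. The segment from this solution to the given one can be prolonged, so $(1+\epsilon)U-\epsilon\delta P\in\mathbb S^N_+$ for some $\epsilon>0$. Hence $\operatorname{range}P\subseteq\operatorname{range}U$. $\square$

Applied to an additional variable with no constraint but $u\in\mathcal C$, the lemma also returns $\operatorname{span}\mathcal C$. The test $\mathcal F_p=\mathcal C$ then reduces to linear algebra.

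## 4 An algorithm based on augmented models

Theorem 1 leads directly to the following procedure.

> **Algorithm 1:** Finds the optimal value of $\mathbf P(\mathcal K)$, and an optimal solution if there is one.
>
> Set $\mathcal C\leftarrow\mathcal K$. Repeatedly find a point of $\operatorname{relint}\mathbf G(\mathcal C)$ and execute the first line that applies.
>
> 1. If $\tau>0$, **return** the value $\langle c,x\rangle/\tau$. If line 6 has been executed, report that it is unattained. Otherwise, return the solution $x/\tau$ as well.
> 2. If $\rho=0$, **return** $+\infty$.
> 3. If $\kappa>0$, **return** $-\infty$.
> 4. If $\operatorname{face}(\mathcal C,\bar x)\ne\mathcal C$, regularize the primal: $\mathcal C\leftarrow\operatorname{face}(\mathcal C,\bar x)$.
> 5. If $\sigma=0$, **return** $-\infty$.
> 6. Otherwise, regularize the dual: $\mathcal C\leftarrow\operatorname{face}(\mathcal C^*,\bar s)^*$.

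### 4.1 Basic properties

**Theorem 2.** *For every cone $\mathcal K$, all data $(A,b,c)$ and every choice of relative interior points, the following statements hold.*

1. *Algorithm 1 stops after at most three solves, one primal regularization and one dual regularization.*
2. *It returns the optimal value of $\mathbf P(\mathcal K)$ and decides attainment correctly. If the value is attained, it returns a relative interior point of the optimal set.*
3. *It makes only one solve if $\mathbf P(\mathcal K)$ is infeasible, or if a complementary solution or an improving ray exists.*
4. *It makes three solves if and only if $\mathbf P(\mathcal K)$ fails Slater's condition and has a finite, unattained optimal value.*
5. *It makes no more solves than Algorithm 1 of [15] makes on the same instance.*

*Proof.* *Statement 1.* After line 4, Slater's condition holds by Theorem 1-(4a), so the next iteration does not execute line 4. After line 6, a complementary solution exists by Theorem 1-(4c), so the next iteration stops at line 1. The longest possible run therefore executes lines 4, 6 and 1.

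*Statement 2.* Until line 6 is executed, $\mathbf P(\mathcal C)$ and $\mathbf P(\mathcal K)$ have the same feasible set. Any answer returned in this phase is correct by Theorem 1. If line 6 is executed, Theorem 1-(4c) shows that the optimal value is unattained and that the next iteration returns it.

*Statement 3.* Infeasibility gives $\rho=0$, and a complementary solution gives $\tau>0$. An improving ray yields a point of $\mathbf H(\mathcal K)$ with $\kappa>0$, so $\kappa>0$ by Lemma 1. In each case, one of lines 1–3 applies.

*Statement 4.* Three solves require line 4 followed by line 6, which gives both properties. Conversely, assume both properties. While the feasible set is unchanged, $\rho>0$, and $\tau=\kappa=0$ by statements 2 and 3 of Theorem 1. So the first iteration executes line 4. The second cannot execute line 4 or line 5, so it executes line 6.

*Statement 5.* If Algorithm 1 makes a second solve, then $\tau=\kappa=0$ on $\mathbf H(\mathcal K)$, so the algorithm of [15] makes one too. Suppose Algorithm 1 makes three solves. By statement 4 and Proposition 2, the algorithm of [15] begins with a primal regularization. The optimal value remains finite and unattained, so its second solve also has $\tau=\kappa=0$. $\square$

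In particular, Algorithm 1 settles Example 1 with one solve. The next example needs all three.

**Example 2.** Minimize $X_{11}$ over $(X,t)\in\mathbb S^2_+\times\mathbb R_+$ subject to $X_{12}=1$ and $t=0$. The first iteration replaces the cone with $\mathbb S^2_+\times\{0\}$. The feasible dual slacks are then the pairs $(e_1e_1^T,v)$ with $v\in\mathbb R$. So the second iteration replaces the cone with $\{X:X_{11}\ge0\}\times\{0\}$. The third returns the unattained value $0$.

**Remark 1.** If only models of the original size may be solved, four solves suffice. The model $\mathbf H(\mathcal K)$ with $c=0$ decides feasibility and gives the minimal face $\mathcal F$. The model $\mathbf H(\mathcal F)$ with $b=0$ decides boundedness and gives the minimal face $\mathcal G$ of $\mathbf D(\mathcal F)$. With the original data, $\mathbf H(\mathcal F)$ then decides attainment and $\mathbf H(\mathcal G^*)$ gives the value. The proof is that of Theorem 1.

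### 4.2 Further outputs

The notion of complete solution in [13] also asks for dual improving rays, nearly feasible points and nearly optimal points. For a tolerance $\epsilon>0$ given in advance, these need no extra solves. Multiply $\mathbf G(\mathcal C)$ by the three cones

$$
\begin{gathered}
\{y: -A^*y\in\mathcal C^*,\ \langle b,y\rangle\ge0\},\qquad
\{(x,u,t): Ax=bt,\ u\in\mathcal C,\ \|x-u\|\le\epsilon t\},\\
\{(x,y,t): t\ge0,\ x\in\mathcal C,\ Ax=bt,\ ct-A^*y\in\mathcal C^*,\ \langle c,x\rangle-\langle b,y\rangle\le\epsilon t\}.
\end{gathered}
$$

By Lemma 1, the first solve returns a dual improving ray if one exists. It also returns a solution of $Ax=b$ within distance $\epsilon$ of $\mathcal K$ if one exists. In an iteration that executes line 6, there is no duality gap. The third factor then has $t>0$, and its component $x/t$ is feasible and $\epsilon$-optimal for $\mathbf P(\mathcal K)$.

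## 5 Lower bounds

We now allow regularizations much more general than passing to a face. Throughout this section, an algorithm must be correct for every admissible answer to its solves.

**Definition 2.** *A* section *of a cone $\mathcal C$ is a cone $M^{-1}\mathcal C=\{z:Mz\in\mathcal C\}$, where $M$ is any matrix. Fix a collection of* base cones *that includes $\mathcal K$. Finite products of base cones and their duals have* depth $0$. *Finite products of sections of depth-$k$ cones, and of duals of such sections, have* depth $k+1$.

A cone of depth $k$ also has depth $k+1$. The intersection of $\mathcal C$ with a subspace is a section of $\mathcal C\times\{0\}$. Take $\mathcal K$, $\{0\}$ and the semidefinite cones as base cones. Then, by Lemma 2, the three solves of Algorithm 1 are over explicitly specified cones of depths $0$, $1$ and $2$.

### 5.1 Black-box algorithms

A *black-box algorithm* is deterministic, knows $(A,b,c)$, and learns about $\mathcal K$ only through solves. It specifies a solve by a matrix and an expression $\mathcal Q(\cdot)$. This expression is built as in Definition 2 from the symbol $\mathcal K$ and from auxiliary base cones of the algorithm's choosing. These choices, and the output, may be arbitrary functions of the earlier answers.

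Write $\theta(\mathcal K)$ for the optimal value of $\mathbf P(\mathcal K)$. Call $\mathcal K$ *hard* if $\mathbf P(\mathcal K)$ fails Slater's condition and $\theta(\mathcal K)$ is finite and unattained. These are the cones on which Algorithm 1 makes three solves.

**Theorem 3.** *Fix $(A,b,c)$, a pointed hard cone $\mathcal K_0$ and a finite set $X\subseteq\mathcal K_0$. Let $\mathfrak K$ be the family of hard cones $\mathcal K$ with $X\subseteq\mathcal K\subseteq\mathcal K_0$, and let $N$ be any positive integer.*

1. *No black-box algorithm finds $\theta(\mathcal K)$ for every $\mathcal K\in\mathfrak K$ using at most $N$ solves, all of depth $1$.*
2. *If $\mathcal K_0$ and the auxiliary cones are semialgebraic, this remains true when $\mathfrak K$ is restricted to its semialgebraic members.*

A suitable choice of $X$ makes all members of $\mathfrak K$ as close to $\mathcal K_0$ as desired. The proof rests on the fact that finitely many memberships of depth $1$ never determine the value.

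**Lemma 3.** *In either setting of Theorem 3, let $\mathcal K\in\mathfrak K$. Let $z_i\in\mathcal Q_i(\mathcal K)$ for finitely many expressions $\mathcal Q_i$ of depth $1$. Then some $\mathcal K'\in\mathfrak K$ satisfies $z_i\in\mathcal Q_i(\mathcal K')$ for all $i$, and $\theta(\mathcal K')>\theta(\mathcal K)$.*

*Proof.* Let $S$ be the feasible set of $\mathbf P(\mathcal K)$, let $\mathcal F$ be its minimal face, and put $\theta=\theta(\mathcal K)$. Then $\mathcal F$ is disjoint from $\operatorname{relint}\mathcal K$. Also $b\ne0$, since otherwise a finite value would be attained at the origin. We construct $\mathcal K'\subseteq\mathcal K$, so memberships in $\mathcal K^*$ carry over to $\mathcal K'^*$ automatically.

*Preserving the memberships.* After splitting products, each $\mathcal Q_i$ has one of the forms

$$M^{-1}\Pi\qquad\text{or}\qquad (M^{-1}\Pi)^*=\operatorname{cl}(M^T\Pi^*),$$

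where $\Pi$ and $\Pi^*$ have depth $0$; see [17, Corollary 16.3.2]. We mark points of $\mathcal K$ as follows.

- For the first form, mark the components of $Mz_i$ that belong to factors $\mathcal K$ of $\Pi$.
- For the second form, choose $w_k\in\operatorname{relint}\Pi^*$ with $M^Tw_k\to z_i$. Mark the components of all $w_k$ that belong to factors $\mathcal K$ of $\Pi^*$. These lie in $\operatorname{relint}\mathcal K$, so they are nonzero. By first passing to a subsequence, we may assume that their directions converge.
- Mark the points of $X$, one point $x^0\in S$ and one point of $\operatorname{relint}\mathcal K$.

Every subcone of $\mathcal K$ that contains the marked points satisfies all the required memberships.

Since $\mathcal K$ is pointed, it has a compact base. Scale the nonzero marked points into this base, and let $\Gamma$ be the closure of the resulting set. The convex cone $\mathcal K_\Gamma$ generated by $\Gamma$ is closed. Only finitely many points of $\Gamma$ lie outside $\operatorname{relint}\mathcal K$, so $\Gamma\cap\mathcal F$ is finite. As $\mathcal F$ is a face, $\mathcal P:=\mathcal K_\Gamma\cap\mathcal F$ is generated by $\Gamma\cap\mathcal F$ and is polyhedral. The linear program $\mathbf P(\mathcal P)$ attains its value at a point of $S$. Hence

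$$\theta<\theta(\mathcal P)\le\langle c,x^0\rangle .$$

*Restoring unattainment.* Pick $\theta'\in(\theta,\theta(\mathcal P))$, and pick $\lambda\in(0,1)$ with $\theta'=(1-\lambda)\theta+\lambda\langle c,x^0\rangle$. Put

$$Y:=(1-\lambda)S+\lambda x^0,\qquad \mathcal K':=\mathcal K_\Gamma+\operatorname{cl}\operatorname{cone}Y.$$

The set $Y\subseteq S$ is closed, and the objective has the unattained infimum $\theta'$ on it. The cone $\mathcal K'$ is closed, being a sum of two closed subcones of a pointed cone. Clearly $\theta(\mathcal K')\le\theta'$.

By linear programming duality, $\mathbf D(\mathcal P)$ has a feasible point of value $\theta(\mathcal P)$. It also has one of value $\theta$, by Proposition 1 applied to $\mathbf P(\mathcal F)$ and the inclusion $\mathcal F^*\subseteq\mathcal P^*$. A convex combination gives $s'=c-A^*y'\in\mathcal P^*$ with $\langle b,y'\rangle=\theta'$. Note that $\langle s',\cdot\rangle>0$ on $Y$.

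Let $x=g+v$ be feasible for $\mathbf P(\mathcal K')$, with $g\in\mathcal K_\Gamma$ and $v\in\operatorname{cl}\operatorname{cone}Y$. Since $x\in\mathcal F$, we have $g\in\mathcal P$. So both terms on the right of

$$\langle c,x\rangle-\theta'=\langle s',g\rangle+\langle s',v\rangle$$

are nonnegative. Because $b\neq0$, we have $Av=\mu b$ for some $\mu\ge0$, and $v/\mu\in Y$ if $\mu>0$. If $\mu>0$, the second term is therefore positive. If $\mu=0$, then $Ag=b$, and the first term is at least $\theta(\mathcal P)-\theta'>0$.

Thus $\theta(\mathcal K')=\theta'$, and this value is unattained. The feasible set lies in the face $\mathcal K'\cap\mathcal F$, which is proper because $\mathcal K'$ meets $\operatorname{relint}\mathcal K$. Hence $\mathcal K'$ is hard.

*The semialgebraic setting.* Replace each sequence $w_k$ with a continuous semialgebraic curve $w:(0,1]\to\operatorname{relint}\Pi^*$ such that $M^Tw(t)\to z_i$ as $t\to0$. Such a curve exists by semialgebraic choice and the monotonicity theorem [5, Chapters 3 and 6]. The latter theorem also shows that the directions of its marked components converge. So $\Gamma\cap\mathcal F$ is again finite. All sets constructed above are now semialgebraic, the convex hulls by Carathéodory's theorem. $\square$

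*Proof of Theorem 3.* We answer the solves adversarially, in the manner of a resisting oracle [14]. Put $\mathfrak K_0=\mathfrak K$.

Let $Z_k(\mathcal K)$ be the solution set of the system posed in the $k$-th solve. Choose $\mathcal K\in\mathfrak K_{k-1}$ for which its dimension $d$ is largest. Choose $d+1$ affinely independent points of $Z_k(\mathcal K)$ and return their barycenter. Let $\mathfrak K_k$ consist of the members of $\mathfrak K_{k-1}$ whose solution sets contain these points.

The family $\mathfrak K_k$ is non-empty. For each of its members, the solution set has dimension exactly $d$, by maximality. So the barycenter is a relative interior point, and the first $k$ answers are admissible for every member of $\mathfrak K_k$.

The algorithm must therefore stop after some $k\le N$ solves, with the same output for all of $\mathfrak K_k$. This family is cut out of $\mathfrak K$ by finitely many memberships of depth $1$. By Lemma 3, it has two members with different optimal values. $\square$

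Taking $\mathcal K_0$ from Example 2 shows that the count in Theorem 2 is sharp in the following sense.

**Corollary 1.** *Consider a black-box algorithm that finds the optimal value for every cone, and whose $k$-th solve has depth $k-1$. It makes at least three solves on some instance with a four-dimensional cone.*

### 5.2 Algorithms tailored to the cone

Theorem 3 does not exclude methods that exploit a known cone, for instance through a specially designed lifted cone. We now treat such methods.

A *program* starts with the problem data stored. A countable list of base cones is available to it, and this list may depend on $\mathcal K$ in any way. The program has countably many instructions, each of one of the following kinds.

- Apply a specified function, continuous on its domain, to specified stored numbers, and store the result.
- Perform a solve over a specified product of available cones and their duals, with a matrix of specified stored numbers, and store the answer.
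- Perform a *regularization step*. This makes available finitely many sections of such products, with matrices of specified stored numbers.
- Stop and output a specified stored number.

The rule that selects the next instruction is arbitrary. The model includes real arithmetic with comparisons, roots and real constants. By Lemma 2, Algorithm 1 is a program with at most two regularization steps.

Let $\Delta\subseteq[0,1]$ be the Cantor set. For a cone $\mathcal K\subseteq\mathbb R^5$ and $p\in\Delta$, consider the problem

$$\text{minimize } x_5\quad\text{subject to}\quad (x_1,x_2,x_3)=(1,p,p^2),\quad x\in\mathcal K.\tag{4}$$

**Theorem 4.** *For each $r\in\{0,1\}$, there is a cone $\mathcal K\subseteq\mathbb R^5_+$ with the following properties.*

1. *Problem (4) has a finite optimal value for every $p\in\Delta$. If $r=0$, this value is attained.*
2. *No program that performs at most $r$ regularization steps in each run outputs this value for every $p\in\Delta$, however many solves it makes.*

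We first show that the output of such a program is piecewise regular. Recall that an $F_\sigma$ set is a countable union of closed sets. The selection by rational coordinates used below is related to the argument of Le Roux and Ziegler [10] for computable points in convex sets.

**Lemma 4.** *There is an admissible way of answering solves with the following property. Suppose a program stops on (4) for every $p\in\Delta$, after at most $r$ regularization steps, with output $g(p)$. Then $\Delta$ is a countable union of sets $D$ such that:*

1. *if $r=0$, then $g|_D$ is continuous;*
2. *if $r=1$, then preimages of open sets under $g|_D$ are $F_\sigma$ in $D$.*

*Proof.* *The answers.* Let $Z\subseteq\mathbb R^N$ be non-empty, closed and convex. Choose a set $I$ of coordinates such that $z\mapsto z_I$ maps the affine hull of $Z$ bijectively onto $\mathbb R^I$. The image of $\operatorname{relint}Z$ is open, so it contains a rational point $a$. Answer with the unique point $\zeta(Z)\in Z$ that satisfies $\zeta(Z)_I=a$. Give $Z$ the label $(N,I,a,\lceil\|\zeta(Z)\|\rceil)$. There are countably many labels.

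Suppose $p\mapsto Z(p)$ has a closed graph and a constant label on some metrizable space. Then $p\mapsto\zeta(Z(p))$ is continuous. Indeed, if $p_k\to p$, the points $\zeta(Z(p_k))$ are bounded. Each of their cluster points lies in $Z(p)$ and has $I$-coordinates $a$, so it equals $\zeta(Z(p))$.

*Before regularization.* Partition $\Delta$ according to the finite sequence of instructions executed and labels encountered. There are countably many classes. Fix one class $D$. By induction over the instructions, all numbers stored before a regularization step are continuous functions on $D$. This proves statement 1.

*After regularization.* The sections $\mathcal C_i(p)=M_i(p)^{-1}\Pi_i$ formed in the single regularization step have closed graphs over $D$. So the functions

$$f_{i,z}(p):=\operatorname{dist}(z,\mathcal C_i(p))$$

are lower semicontinuous. Let $\mathcal T$ be the coarsest topology on $D$ that refines the usual one and makes $f_{i,z}$ continuous for all $i$ and all rational $z$. It is metrizable and second countable, since it is induced by an embedding into $\mathbb R^{\mathbb N}$.

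In the usual topology of $D$, the sets $\{f_{i,z}>t\}$ are open and the sets $\{f_{i,z}<t\}$ are $F_\sigma$. Open sets are $F_\sigma$, and the $F_\sigma$ sets are closed under finite intersections and countable unions. Hence every $\mathcal T$-open set is $F_\sigma$ in $D$.

Distance is $1$-Lipschitz in $z$, so $f_{i,z}(p)$ is jointly continuous in $(p,z)$ when $D$ carries $\mathcal T$. Moreover, $z\in\mathcal C_i(p)^*$ if and only if $f_{i,-z}(p)=\|z\|$. So both $\mathcal C_i(p)$ and $\mathcal C_i(p)^*$ have closed graphs with respect to $\mathcal T$. The induction now continues in the topology $\mathcal T$ and shows that $g|_D$ is $\mathcal T$-continuous. This proves statement 2. $\square$

It remains to find an optimal value function with no such decomposition. Functions of this kind are classical, and the diagonal argument below follows the method of Cichoń and Morayne [3]. We realize the resulting function as the value of (4).

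*Proof of Theorem 4.* *The function.* Identify $\Delta$ homeomorphically with $\{0,1\}^{\mathbb N^3}$, where $\mathbb N=\{1,2,\dots\}$, and write $p(k,j,l)$ for the coordinates of $p$. Let $B_1,B_2,\dots$ be a base of open subsets of $\Delta$. The sets

$$C_{k,j}:=\bigcap_{l}\big(\{p:p(k,j,l)=0\}\cup(\Delta\setminus B_l)\big)$$

are closed. Given any closed sets $E_{k,j}\subseteq\Delta$, define $q\in\Delta$ by setting $q(k,j,l)=1$ exactly when $B_l\cap E_{k,j}=\emptyset$. Then

$$q\in C_{k,j}\iff q\in E_{k,j}\qquad\text{for all }k,j.\tag{5}$$

Put $S_{k,j}=C_{k,1}$ if $r=0$, and $S_{k,j}=C_{k,1}\cup\dots\cup C_{k,j}$ if $r=1$. Let $S_k=\bigcup_jS_{k,j}$, and define

$$\theta_j(p):=\sum_{k:\,p\notin S_{k,j}}3^{-k},\qquad \theta(p):=\sum_{k:\,p\notin S_k}3^{-k}.$$

Each $\theta_j$ is lower semicontinuous, and $\theta_j$ decreases pointwise to $\theta$.

*Statement 1.* Let $\mathcal K$ be the closed convex cone generated by the points

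$$(1,u,u^2,j,\theta_j(u)),\qquad u\in\Delta,\ j\in\mathbb N.$$

We claim that (4) has optimal value $\theta(p)$. The generators with $u=p$ show that the value is at most $\theta(p)$. The value is also nonnegative.

Let $0<t<\theta(p)$ and $\delta>0$. Only finitely many $j$ satisfy $\delta j<t$. By lower semicontinuity, there is $\eta>0$ such that $\theta_j(u)>t$ for all these $j$ whenever $|u-p|<\eta$. With $L=t/\eta^2$, it follows that

$$\theta_j(u)+\delta j+L(u-p)^2\ge t\qquad\text{for all }u\in\Delta,\ j\in\mathbb N.$$

Hence the linear inequality

$$x_5+\delta x_4+L(x_3-2px_2+p^2x_1)\ge tx_1$$

holds on $\mathcal K$. At a feasible point of (4), it reads $x_5+\delta x_4\ge t$. Letting $\delta\to0$ and then $t\to\theta(p)$ proves the claim. If $r=0$, then $\theta_1=\theta$, so a generator attains the value.

*Statement 2.* Suppose a program outputs $\theta$, and let $D_1,D_2,\dots$ be the sets given by Lemma 4. On the set of numbers $\sum_k a_k3^{-k}$ with $a_k\in\{0,1\}$, each digit $a_k$ is well defined and continuous. So $D_k\setminus S_k$ is the preimage under $\theta|_{D_k}$ of a set that is both open and closed in the range. By Lemma 4,

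$$D_k\setminus S_k=D_k\cap E_k,\tag{6}$$

where $E_k\subseteq\Delta$ is closed if $r=0$ and $F_\sigma$ if $r=1$.

Write $E_k=\bigcup_jE_{k,j}$ with closed sets $E_{k,j}$, taking $E_{k,j}=E_k$ if $r=0$. By (5), there is $q\in\Delta$ such that $q\in S_k$ if and only if $q\in E_k$, for every $k$. For an index $k$ with $q\in D_k$, this contradicts (6). $\square$

**Remark 2.** The cones of Theorem 4 cannot be semialgebraic. The optimal value would then be a semialgebraic, hence piecewise continuous, function of $p$, and a program could output it without any solve. This is why Theorem 3, which does cover semialgebraic cones, restricts access to the cone.

## 6 Conclusions

With an exact relative interior oracle, three homogeneous models and two regularizations solve any finite-dimensional conic optimization problem, whatever its singularity degree. One regularization suffices when the optimal value is attained. By Theorem 4, neither of these regularization counts can be lowered in general, even with arbitrarily many solves.

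The number of solves is shown to be optimal only for algorithms that raise the depth by at most one per solve. Our results assume exact answers, so the numerical difficulties reported in [15] remain. Finally, Algorithm 1 finds minimal faces without producing the sequences of facial reduction certificates that expose them. We do not know whether, for arbitrary cones, such sequences can be found with a constant number of solves and regularizations.

## References

[1] R. A. Abrams. Projections of convex programs with unattained infima. *SIAM Journal on Control*, 13(3):706–718, 1975.

[2] J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83(2):495–530, 1981.

[3] J. Cichoń and M. Morayne. Universal functions and generalized classes of functions. *Proceedings of the American Mathematical Society*, 102(1):83–89, 1988.

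[4] E. de Klerk, C. Roos, and T. Terlaky. Infeasible-start semidefinite programming algorithms via self-dual embeddings. In *Topics in Semidefinite and Interior-Point Methods*, Fields Institute Communications 18. AMS, 1998.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[7] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12(4):1090–1099, 2002.

[8] H. Hu. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757, 2026.

[9] H. Hu and M. Xu. A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems. arXiv:2607.26514, 2026.

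[10] S. Le Roux and M. Ziegler. Singular coverings and non-uniform notions of closed set computability. *Mathematical Logic Quarterly*, 54(5):545–560, 2008.

[11] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167:435–480, 2018.

[12] B. F. Lourenço, M. Muramatsu, and T. Tsuchiya. Facial reduction and partial polyhedrality. arXiv:1512.02549, 2015.

[13] B. F. Lourenço, M. Muramatsu, and T. Tsuchiya. Solving SDP completely with an interior point oracle. *Optimization Methods and Software*, 36(2–3):425–471, 2021.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] F. Permenter, H. A. Friberg, and E. D. Andersen. Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM Journal on Optimization*, 27(3):1257–1282, 2017. Statement numbers refer to the manuscript of August 18, 2016.

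[16] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] S. Sremac, H. Woerdeman, and H. Wolkowicz. Complete facial reduction in one step for spectrahedra. arXiv:1710.07410, 2017.

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.
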